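# Variable selection for nonparametric frailty models with external jump covariates and unmeasured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Li (2002) showed how to select the significant variables of a log-linear hazard model, with or without an independent gamma frailty. Here the hazard is $h_0(t)f\{\mathbf x(t),u(t)\}$, where $h_0$, $f$ and the joint law of the $d$ covariates $\mathbf x$ and the unobserved frailty process $u$ are all unknown. The frailty may therefore confound and modify every effect. The covariates are assumed to be external, to be recorded shortly before entry and after failure, and each to have jumps of its own, at which the frailty does not jump. We also assume independent censoring, bounds on rates and moments, and either stationarity or uniformly staggered entry. It is shown that one failure time per subject then identifies exactly the variables whose jumps move the hazard, even when their effects average to zero. A $2\times3$ table for each covariate suffices. Under a Lipschitz condition with constant $L$, the resulting rule has an oracle property with a sample size of order $L^4\theta^{-6}\log d$, where $\theta$ is the smallest nonzero mean squared effect. Under smoothness of order $m$, a local polynomial rule needs $L^4\theta^{-2-4/m}\log d$. Both orders are minimax. For locally interacting Markov chains with hidden coordinates, the sample size is polynomial in the number of variables in the hazard. Counterexamples show that the requirements on the observation window, the time origin and the censoring cannot be dropped.

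*Key words and phrases.* Confounding, frailty model, minimax rate, oracle property, Palm distribution, time-dependent covariates.

## 1. Introduction

Survival studies record many covariates in the hope of finding the few that govern the risk of failure. Fan and Li (2002) solved this problem for the Cox model and for its extension by a gamma frailty. Their penalized likelihood estimators have the oracle property: asymptotically, nothing is lost by having to find the significant variables. For the Cox model, the theory now allows far more covariates than subjects [Bradic, Fan and Jiang (2011), Huang et al. (2013)].

These results assume that the relative risk is log-linear and that any unobserved risk factor is independent of the covariates. If the first assumption fails, a variable whose effect changes sign from subject to subject can be missed. If the second fails, a harmless variable can be selected because it is correlated with an unobserved one. For covariates that are fixed in time, these difficulties are fundamental. A covariate cannot be distinguished from an unobserved copy of itself. Even without confounding, selection in nonparametric regression needs a sample size exponential in the number $s$ of relevant variables [Comminges and Dalalyan (2012)].

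In this paper both assumptions are removed for covariates that change by jumps, such as doses or environmental exposures. No model is specified for the relative risk, the covariates, the frailty or the dependence among them. The assumptions concern the design instead. The covariates are external and are recorded in a window around entry. Each sometimes jumps alone, and the frailty does not jump at those instants. The time origin and the censoring are unrelated to the covariates and the frailty.

Under these assumptions and bounds on rates and moments, it will be shown that the set of variables with a direct effect on the hazard is identified. It can be recovered by examining one covariate at a time, in time linear in the size of the data. We determine the necessary sample size up to constants over two regularity classes. For a bounded relative risk whose arguments change at bounded rates, and effects of fixed size, $s$ may grow like $(n/\log d)^{1/4}$. The observation scheme is more demanding than that of Fan and Li (2002), and we prove that their scheme cannot support a result of this generality.

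The method draws on three earlier ideas. First, self-controlled designs compare the timing of exposures and failures [Maclure (1991), Farrington (1995), Hallas (1996)], and Abbring and van den Berg (2003) use timing to identify a treatment effect under multiplicative time-constant frailties. Our first contrast is of this kind and detects an average effect. Second, survivors are depleted of frail subjects [Vaupel, Manton and Stallard (1979)], which Elbers and Ridder (1982) used to identify an independent frailty. Third, dynamics can expose interactions. Bshouty et al. (2005) learn Boolean functions from labels observed along a random walk; see also Cornacchia, Mikulincer and Mossel (2026). Closest to our work, Gaitonde, Moitra and Mossel (2024) recover a Markov random field, even with hidden sites, by estimating a squared difference from two responses before and two after an update. A subject in a survival study responds only once. The new point is that depletion can replace the repeated responses, and that it can be separated from confounding without knowing the dynamics.

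Section 2 motivates the method. The model, the selection rules and the main theorems are presented in Section 3. Section 4 applies them to three classes of models, and Section 5 contains the proofs.

## 2. Variable selection via the depletion of survivors

Consider an idealized subject who is at risk from time 0. A covariate jumps at time $v$, and the hazard is $\xi_-$ before the jump and $\xi_+$ after it. The pair $(\xi_-,\xi_+)$ is random and unobserved, and its law does not depend on $v$. The jump matters exactly when $E(\xi_+-\xi_-)^2>0$.

In terms of the lag $r=t-v$, the density of a failure at time $t$ is

$$
\begin{cases}
E\,\xi_-e^{-t\xi_-}, & r<0\quad\text{(jump after failure)},\\
E\,\xi_+e^{-(t-r)\xi_--r\xi_+}, & 0<r<t\quad\text{(jump while at risk)},\\
E\,\xi_+e^{-t\xi_+}, & r>t\quad\text{(jump before entry)}.
\end{cases}
$$

At the origin, the derivatives in $t$ at fixed $r$ are $-E\xi_-^2$, $-E\xi_-\xi_+$ and $-E\xi_+^2$. Together they give $E(\xi_+-\xi_-)^2$.

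In reality, confounders and correlated covariates make the hazard drift around the jump. This changes the density by as much as depletion does. To first order, however, the change is a function of the lag alone. An unknown baseline hazard and censoring contribute a factor that depends on $t$ alone. Odds ratios in a table of failure time against lag remove both.

## 3. Nonparametric frailty models

**3.1. The model.** Let $\mathbf x(t)=(x_1(t),\dots,x_d(t))$ be the covariates and $u(t)$ an unobserved frailty, for $t\in\mathbb R$. They take values in Polish spaces and have right-continuous paths with left limits. Given the entire paths, the survival time $T$ has hazard

$$
h(t\mid\mathbf x,u)=h_0(t)\,\xi(t),\qquad \xi(t)=f\{\mathbf x(t),u(t)\},\qquad t>0, \tag{3.1}
$$

where $f\ge0$ is an unknown continuous function. Conditioning on entire paths is what makes the covariates external. Let $C$ be the censoring time, $Z=\min(T,C)$ and $\delta=I(T\le C)$. Put $G(t)=P(C\ge t)$, $g=Gh_0$ and $H_0(t)=\int_0^th_0$.

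Let $N_j$ be the set of times at which $x_j$ jumps and no other covariate does. The data are $n$ independent copies of $(Z,\delta,\{\mathbf x(t):|t|\le1\})$. Our rules use the covariates only through the $N_j$.

We need the time origin to be unrelated to the jumps. Write $W=(\mathbf x,u,N_1,\dots,N_d)$, and let $\tau_vW$ be $W$ with its origin moved to $v$. The requirement is that, for a number $\nu_j$ and a probability $P_j$ with expectation $E_j$,

$$
E\sum_{v\in N_j\cap[-1,1]}F(v,\tau_vW)=\nu_j\int_{-1}^1E_jF(v,W)\,dv \tag{3.2}
$$

for all measurable $F\ge0$. Thus $\nu_j$ is the rate of the jumps, and $P_j$ is the law of $W$ seen from a typical one. Relation (3.2) holds in two situations, whenever the rate is finite and positive.

*Stationarity.* If $(\mathbf x,u)$ is stationary, then (3.2) is the Campbell–Mecke formula and $P_j$ is the Palm distribution [Baccelli and Brémaud (2003), Chapter 1].

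*Staggered entry.* Let $(\mathbf x,u)$ be an arbitrary process in calendar time. Let the observed date of entry be independent of it and uniform on $[0,t^*]$, with $t^*>2$. Keep in $N_j$ only the jumps with dates in $[1,t^*-1]$, and measure time from entry. Integrating over the date of entry gives (3.2).

Write $\xi_\pm=\xi(0\pm)$, and define the mean squared effect of $x_j$ and the set of significant variables by

$$
\theta_j=E_j(\xi_+-\xi_-)^2,\qquad S=\{j:\theta_j>0\}.
$$

We assume below that $u$ is continuous at the points of $N_j$. Then $\xi_+$ and $\xi_-$ are values of $f$ at two points that differ only in $x_j$. Hence $j\notin S$ whenever $f$ does not depend on $x_j$, however strongly $x_j$ is associated with the frailty or with other covariates.

**3.2. The selection rule.** For a bandwidth $0<b\le1/4$, define two intervals of failure times and three intervals of lags:

$$
I_1=(0,b],\quad I_2=(2b,3b];\qquad R_1=(-b,0),\quad R_2=(b,2b),\quad R_3=(3b,4b).
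$$

For the $j$th covariate, a subject contributes to cell $(k,l)$ the count

$$
V_{kl}=\delta\sum_{v\in N_j}I(Z\in I_k,\ Z-v\in R_l).
$$

With $q_{kl}=EV_{kl}$, define

$$
D_{j1}=\log\frac{q_{13}}{q_{11}},\qquad
D_{j2}=\frac1b\log\frac{q_{22}\,q_{13}}{q_{12}\,q_{23}},\qquad
D_{j3}=\frac1b\log\frac{q_{21}\,q_{13}}{q_{11}\,q_{23}},
$$

and $D_j(b)=\max_i|D_{ji}|$.

Fix an error level $0<\varepsilon\le1/2$ and put $\ell=\log(d/\varepsilon)$. Every expectation is estimated by a median of means. That is, we form $J=\lceil8\log(6d/\varepsilon)\rceil$ disjoint blocks of $\lfloor n/J\rfloor$ subjects and take the median of the block averages. Let $\hat D_j$ be the resulting estimate of $D_j(b)$, set to 0 if an estimated cell is 0. For a threshold $\lambda$, the selected set is

$$
\hat S=\{j:\hat D_j>\lambda\}.
$$

**3.3. Oracle properties.** In the following conditions, $B\ge1$ and $L\ge1$ are constants and $j$ ranges over $1,\dots,d$. Let $\bar\xi(r)$ equal $\xi_+$ for $r>0$ and $\xi_-$ for $r<0$, and put

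$$
w(b)=\max_j\ \sup_{0<|r|,|r'|\le4b}E_j\big[\{1+\xi(r')\}\,|\xi(r)-\bar\xi(r)|\big].
$$

CONDITIONS.

A. Relations (3.1) and (3.2) hold, and $u$ is almost surely continuous at every point of $N_j$.

B. $C$ is independent of $(T,W)$. On $[0,1]$, $B^{-1}\le h_0\le B$ and $G\ge B^{-1}$.

C. $B^{-1}\le\nu_j\le B$, $E_j\xi_\pm\ge B^{-1}$, $E_j\xi(r)^3\le B$ for $|r|\le1$, and $E_j|N_j\cap[-1,1]|^2\le B$.

D. $w(b)\le Lb$ for $0<b\le1/4$.

Condition D is needed only for rates. Under Conditions A–C alone, $w(b)\to0$ as $b\to0$. Indeed, $\xi(r)-\bar\xi(r)\to0$ almost surely, and hence in $L_2(P_j)$ by the bound on third moments.

**THEOREM 3.1 (Identification).** *Under Conditions A–C, $j\notin S$ if and only if $D_j(b)\to0$ as $b\to0$. In particular, the law of the data determines $S$.*

**THEOREM 3.2 (Oracle property).** *There are constants $K$ and $K'$, depending only on $B$, with the following properties. Suppose that Conditions A–C hold and*

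$$
K\{w(b)+b+b^{-2}(\ell/n)^{1/2}\}\le\lambda\le1. \tag{3.3}
$$

*Then, with probability at least $1-\varepsilon$:*

(i) *(Sparsity) $\hat S\subset S$;*

(ii) *(Detection) $\hat S$ contains every $j$ with $\theta_j\ge K\lambda$.*

*In particular, under Conditions A–D, if $\theta_j\ge\theta$ on $S$ with $0<\theta\le1$, the choices $\lambda=\theta/K$ and $b=\lambda/(3KL)$ give $P(\hat S=S)\ge1-\varepsilon$ whenever*

$$
n\ge K'L^4\theta^{-6}\log(d/\varepsilon). \tag{3.4}
$$

*If $E_j\xi_+^2=E_j\xi_-^2$ for all $j$, the same statements hold for the rule based on $|D_{j2}|$ alone.*

On the event $\hat S=S$, any estimator fitted to the selected variables equals the same estimator fitted by an oracle who knows $S$. The constants need not be known when $B$, $L$ and $\theta$ are fixed and $\log d=o(n)$. In that case, take $\varepsilon=1/n$, $b_n=(\ell/n)^{1/6}$ and any $\lambda_n\to0$ with $\lambda_n/b_n\to\infty$.

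The last assertion of the theorem applies when $(\mathbf x,u)$ is stationary and time-reversible. Since $D_{j2}$ involves only positive lags, no record after failure is then needed.

**3.4. Local polynomial approximations.** Smoothness improves the exponent in (3.4). By Lemma 5.1 below, the pairs of observed failure time and lag have intensity $\nu_jg(t)\psi_j(t,r)$ near the origin, where

$$
\psi_j(t,r)=E_j\Big[\xi(r)\exp\Big\{-\int_0^t\xi(r-t+y)h_0(y)\,dy\Big\}\Big]. \tag{3.5}
$$

Let $m\ge1$ be an integer.

CONDITION E. The functions $h_0$ and $G$ have right derivatives at 0, bounded by $B$ in absolute value. On each of the three parts $r<0$, $0<r<t$ and $r>t$ of the region $\{t>0,\ t+|r|\le1\}$, the function $g\psi_j$ differs from some polynomial of degree at most $m$ by at most $L^m(t+|r|)^{m+1}$.

The cells $I_2\times R_l$, $l=1,2,3$, lie in these three parts when $b\le1/7$. The rectangle $b^{-1}(I_2\times R_l)$ does not depend on $b$. For $i=0,1$, let $k_{li}$ vanish outside this rectangle, and on it be the polynomial of degree at most $m$ that satisfies

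$$
\iint k_{li}\,Q=\partial_t^iQ(0,0)\qquad\text{for all polynomials $Q$ of degree at most $m$.}
$$

Let $\hat c_{li}$ be the median of means of

$$
b^{-2-i}\,\delta\sum_{v\in N_j}k_{li}\{Z/b,(Z-v)/b\},
$$

and select

$$
\tilde S=\big\{j:\max(|\hat c_{30}-\hat c_{10}|,\ |2\hat c_{21}-\hat c_{11}-\hat c_{31}|)>\lambda\big\}.
$$

**THEOREM 3.3.** *Suppose that Conditions A–C and E hold and that $\theta_j\ge\theta$ on $S$, with $0<\theta\le1$. There are constants $K$ and $K'$, depending only on $B$ and $m$, such that the choices $\lambda=\theta/K$ and $b=L^{-1}(\lambda/K)^{1/m}$ give $P(\tilde S=S)\ge1-\varepsilon$ whenever*

$$
n\ge K'L^4\theta^{-2-4/m}\log(d/\varepsilon). \tag{3.6}
$$

**3.5. Lower bounds.** For a fixed error level, (3.4) and (3.6) have the optimal dependence on $L$, $\theta$ and $d$.

**THEOREM 3.4.** *Let $B\ge11$, $L\ge1$ and $d\ge16$. There is a constant $c>0$, depending only on $m$, such that the following holds for $0<\theta\le c$.*

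(i) *If $n\le cL^4\theta^{-6}\log d$, every selection rule errs with probability at least $1/2$ in some model that satisfies Conditions A–D and has $\theta_j\ge\theta$ on $S$.*

(ii) *If $n\le cL^4\theta^{-2-4/m}\log d$, the same is true with Condition E in place of Condition D.*

If $x_j$ never changes, or if the frailty may jump with it, then the choice $u=x_j$ shows that the role of $x_j$ cannot be identified. The next theorem deals with the other design assumptions.

**THEOREM 3.5.** *Make any one of the following changes:*

(i) *the covariates are recorded only on $[0,\infty)$;*

(ii) *the covariates are recorded only on $(-\infty,Z]$;*

(iii) *relation (3.2) is dropped, although $\mathbf x$ remains stationary;*

(iv) *$C$ is only assumed to be independent of $T$ given the paths of $(\mathbf x,u)$.*

*Then there are two models that satisfy the rest of Conditions A and B, have $1/2\le f\le3/2$, and give the data the same law. In the first, $f$ is constant. In the second, the hazard jumps with positive probability at points of $N_1$.*

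The rules above use only early failures, and the optimal bandwidths depend on $L$ and $m$. We do not address the data-driven choice of $b$, the selection of covariates with continuous paths, or the estimation of $f$ under confounding.

## 4. Examples and applications

EXAMPLE 1. Let $f(\mathbf x,u)=u\exp(\mathbf x^T\boldsymbol\beta)$ with a time-constant frailty $u>0$, as in Fan and Li (2002). At a point of $N_j$, the logarithm of the hazard jumps by $\beta_j$ times the jump of $x_j$. Hence $S=\{j:\beta_j\ne0\}$. Under Conditions A–C this set is identified, although the law of the frailty is unspecified and may depend on the whole covariate path.

EXAMPLE 2. Let $f\le B$ be any function of $s$ piecewise constant coordinates of $(\mathbf x,u)$. Suppose that, under every $P_j$, each of these coordinates jumps in $(0,r]$ with probability at most $Br$, and likewise in $[-r,0)$. A union bound gives Condition D with $L=4B^2(1+B)s$. Under Conditions A–C, a sample of order $s^4\theta^{-6}\log d$ therefore suffices, whatever the order of the interactions in $f$.

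EXAMPLE 3. Let $(\mathbf x,u)$ be a stationary Markov chain on a finite product of finite sets. The first $d$ coordinates are the covariates, and any number of further coordinates are hidden. One coordinate moves at a time. Each moves at total rate at most $B$, and its transition rates depend on at most $B$ coordinates, itself included. The rates and their pattern of dependence are unknown.

Assume (3.1), Condition B and $\nu_j\ge B^{-1}$. Let $f$ take values in $[B^{-1},B]$ and depend on at most $s$ coordinates, observed or hidden. Let $h_0$ and $G$ have $m+1$ derivatives bounded by $B$ on $[0,1]$. Finally, let $\theta_j\ge\theta$ on $S$, with $0<\theta\le1/2$.

**THEOREM 4.1.** *Consider the models of Example 3.*

(i) *With $b$ and $\lambda$ chosen as functions of $(B,m,s,\theta)$, we have $P(\tilde S=S)\ge1-\varepsilon$ whenever $n\ge K(s^4\theta^{-2})^{1+2/m}\log(d/\varepsilon)$. Here $K$ depends only on $B$ and $m$.*

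(ii) *Let $B\ge2$, $s\ge3$ and $d\ge\max(2s,32)$. If $n\le cs^3\theta^{-2}\log d$, where $c>0$ is an absolute constant, then every rule errs with probability at least $1/2$ in one of these models.*

Thus the exponent of $\theta$ approaches the best possible one as $m$ grows. In this particular class, a gap of about a factor $s$ remains.

## 5. Proofs

Constants implied by $O(\cdot)$ and $\asymp$ depend only on $B$ and $m$. The index $j$ is often suppressed. Write

$$
\mu(r)=E_j\xi(r),\quad \mu_\pm=E_j\xi_\pm,\quad M_-=E_j\xi_-^2,\quad M_0=E_j\xi_-\xi_+,\quad M_+=E_j\xi_+^2 .
$$

By Condition C and Fatou's lemma, $\mu_\pm\asymp1$ and $M_-,M_0,M_+=O(1)$.

**LEMMA 5.1.** *Assume Conditions A–C. Let $k$ vanish outside one of the six cells, let $|k|\le1$, and put $V=\delta\sum_{v\in N_j}k(Z,Z-v)$. Then*

$$
EV=\nu_j\iint k(t,r)\,g(t)\psi_j(t,r)\,dt\,dr,\qquad EV^2=O(b^2).
$$

*If $n\ge J$, the median of means is within $O\{b(\ell/n)^{1/2}\}$ of $EV$ with probability at least $1-\varepsilon/(6d)$.*

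PROOF. Given $W$, an observed failure has subdensity $g(t)\xi(t)\exp(-\int_0^t\xi h_0)$. Only jumps with $|v|\le4b\le1$ contribute to $V$. Apply (3.2) for each fixed $t$ and substitute $r=t-v$. Time $y$, seen from $v$, is $r-t+y$. This gives the formula for $EV$.

All contributing jumps lie within $b$ of each other, so

$$
V^2\le\delta\sum_{v\in N_j}|k(Z,Z-v)|\;|N_j\cap[v-1,v+1]|.
$$

The same calculation applies to the right side. The Cauchy–Schwarz inequality gives $E_j\{\xi(r)|N_j\cap[-1,1]|\}=O(1)$, and the cell has area $b^2$. Hence $EV^2=O(b^2)$.

Each block has at least $n/(2J)$ subjects. By Chebyshev's inequality, its average differs from $EV$ by more than $(8J\,EV^2/n)^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, this happens for at least half of the blocks with probability at most $e^{-J/8}\le\varepsilon/(6d)$. Finally, $J=O(\ell)$. □

**LEMMA 5.2.** *Assume Conditions A–C and put $\eta=w(b)+b$. Uniformly in $0<t\le3b$ and $-b\le r\le4b$,*

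$$
\psi_j(t,r)=\mu(r)+O(b\eta)-
\begin{cases}
M_-H_0(t), & r<0,\\
M_+H_0(t)-(M_+-M_0)H_0\{(t-r)_+\}, & r>0.
\end{cases} \tag{5.1}
$$

PROOF. Use $|e^{-z}-1+z|\le z^2/2$, $z\ge0$, in (3.5). Hölder's inequality and the bound on third moments give

$$
\psi_j(t,r)=\mu(r)-\int_0^tE_j\{\xi(r)\xi(r-t+y)\}h_0(y)\,dy+O(b^2).
$$

All arguments of $\xi$ lie in $[-4b,4b]$. For nonzero $r$ and $r'$ in this interval,

$$
E_j|\xi(r)\xi(r')-\bar\xi(r)\bar\xi(r')|
\le E_j\,\xi(r')|\xi(r)-\bar\xi(r)|+E_j\,\bar\xi(r)|\xi(r')-\bar\xi(r')|\le2w(b),
$$

where Fatou's lemma bounds the second term. If $r<0$, both arguments in the integrand are negative. If $r>0$, the second is negative exactly when $y<t-r$. This yields (5.1). □

The term $\mu(r)$ is kept exactly in (5.1). It carries the leading effect of confounding, and it will cancel from the odds ratios.

PROOF OF THEOREM 3.1. Let $\eta$ be smaller than a sufficiently small constant depending on $B$. Let $\bar\mu_l$ be the average of $\mu$ over $R_l$. Then $\bar\mu_1=\mu_-+O(\eta)$ and $\bar\mu_2,\bar\mu_3=\mu_++O(\eta)$.

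Let $\bar H_k$ be the average of $H_0$ over $I_k$, and let $\kappa$ be the average of $H_0(t-r)$ over $I_2\times R_2$, both with weight $g(t)$. Condition B gives

$$
\bar H_k=O(b),\qquad \bar H_2-\bar H_1\asymp b,\qquad \kappa\asymp b.
$$

Among the cells with $r>0$, only $I_2\times R_2$ has $t>r$. Lemmas 5.1 and 5.2 therefore show that $q_{kl}\asymp b^2$ and

$$
\log q_{kl}=\log\Big(\nu_jb\int_{I_k}g\Big)+\log\bar\mu_l-\bar H_k\,e_l
+I(k=l=2)\,\kappa\,\frac{M_+-M_0}{\mu_+}+O(b\eta),
$$

where $e_1=M_-/\mu_-$ and $e_2=e_3=M_+/\mu_+$. Define

$$
\gamma_1=\log\frac{\mu_+}{\mu_-},\qquad \gamma_2=\frac{M_+-M_0}{\mu_+},\qquad \gamma_3=\frac{M_+}{\mu_+}-\frac{M_-}{\mu_-}.
$$

The first two terms of $\log q_{kl}$ cancel in an odds ratio. Hence

$$
D_{j1}=\gamma_1+O(\eta),\qquad D_{j2}=\frac\kappa b\,\gamma_2+O(\eta),\qquad D_{j3}=\frac{\bar H_2-\bar H_1}b\,\gamma_3+O(\eta).
$$

If $\theta_j=0$, then $\xi_+=\xi_-$ almost surely under $P_j$, and all $\gamma_i$ vanish. In general,

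$$
\theta_j=M_+-2M_0+M_-=\mu_+(2\gamma_2-\gamma_3)-M_-(e^{\gamma_1}-1),
$$

so $\theta_j=O(\max_i|\gamma_i|)$. Thus, for a constant $K_1$ depending only on $B$,

$$
D_j(b)\ge\theta_j/K_1-K_1\eta\quad\text{for all }j,\qquad D_j(b)\le K_1\eta\quad\text{for }j\notin S. \tag{5.2}
$$

Since $\eta\to0$ as $b\to0$, the theorem follows. □

PROOF OF THEOREM 3.2. Let $\zeta$ be the expression in braces in (3.3), so that $\zeta\le\lambda/K\le1/K$. For large $K$, this ensures that (5.2) applies and that $n\ge J$.

By Lemma 5.1 and $q_{kl}\asymp b^2$, with probability at least $1-\varepsilon$ all $6d$ cells are estimated with relative error $O\{b^{-1}(\ell/n)^{1/2}\}=O(b\zeta)$. On this event every $D_{ji}$ is estimated within $O(\zeta)$. So (5.2) holds for $\hat D_j$, with $\zeta$ in place of $\eta$ and a larger constant $K_2$.

Take $K\ge3K_2$. Then $\hat D_j\le\lambda/3$ for $j\notin S$, and $\hat D_j\ge3\lambda-\lambda/3$ when $\theta_j\ge K\lambda$. This proves (i) and (ii).

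Under Condition D, the stated choices give $K\{w(b)+b\}\le2\lambda/3$. Then (3.3) holds as soon as $n\ge9K^2\ell/(\lambda^2b^4)$, which is (3.4).

Finally, if $M_+=M_-$, then $\theta_j=2\mu_+\gamma_2$. Hence (5.2) holds for $|D_{j2}|$, and the same argument applies. □

PROOF OF THEOREM 3.3. Let $Q_1,Q_2,Q_3$ be the polynomials in Condition E, and put $c_{li}=\partial_t^iQ_l(0,0)$. Letting $b\to0$ in (5.1) gives

$$
c_{10}=g(0)\mu_-,\qquad c_{30}=g(0)\mu_+ .
$$

To find $c_{l1}$, let $r$ be the midpoint of $R_l$. Subtract the values of $g\psi_j$ at $(3b,r)$ and $(5b/2,r)$, divide by $b/2$, and let $b\to0$. By Condition E the limit is $c_{l1}$. Computing it from (5.1), with $\eta\to0$, gives

$$
\begin{aligned}
c_{11}&=g'(0)\mu_--g(0)h_0(0)M_-,\\
c_{21}&=g'(0)\mu_+-g(0)h_0(0)M_0,\\
c_{31}&=g'(0)\mu_+-g(0)h_0(0)M_+.
\end{aligned}
$$

Since $g(0)=h_0(0)$, it follows that

$$
c_{30}-c_{10}=h_0(0)(\mu_+-\mu_-),\qquad 2c_{21}-c_{11}-c_{31}=h_0(0)^2\theta_j+g'(0)(\mu_+-\mu_-).
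$$

Both contrasts vanish for $j\notin S$. In general, $\nu_j$ times the larger of their absolute values is at least $\theta_j/K_1$, for some $K_1$ depending only on $B$.

For large $K$, the stated bandwidth satisfies $b\le1/7$. By Lemma 5.1, Condition E and the defining property of $k_{li}$, with probability at least $1-\varepsilon$,

$$
\hat c_{li}-\nu_jc_{li}=O\{L^mb^{m+1-i}+b^{-1-i}(\ell/n)^{1/2}\}=O\{(Lb)^m+b^{-2}(\ell/n)^{1/2}\}
$$

for all $j$, $l$ and $i$. Here $(Lb)^m=\lambda/K$. For large $K'$, (3.6) makes the second term at most $\lambda/K$ and ensures $n\ge J$. If $K$ is large enough, both contrasts are therefore estimated within $\lambda/2$, while $\theta/K_1\ge2\lambda$. Hence $\tilde S=S$. □

We turn to the lower bounds. Unless stated otherwise, $h_0\equiv1$, $C\equiv1$, and the covariates are independent stationary processes on $\{-1,1\}$ that change sign at the points of unit-rate Poisson processes.

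We use the following form of Fano's inequality [Tsybakov (2009), Chapter 2]. Suppose that $d'\ge16$ laws for one subject all have Kullback–Leibler divergence at most $(\log d')/(4n)$ from a common law. Then every rule for choosing among them from $n$ subjects has maximal error probability at least $1/2$.

The main construction gives each jump a brief effect of random sign, shaped so that it cancels its own depletion. Fix $0<a\le1/6$ and $0<\pi\le1$. Let $\phi(z)=z(1-z)^2/4$ on $[0,1]$ and $\phi=0$ elsewhere, and put $\Psi(z)=a\phi(z/a)$. Then

$$
0\le\Psi\le a/27,\qquad |\Psi'|\le1/4,\qquad \Psi'(0+)=1/4,
$$

and $\Psi'$ is continuous except at 0.

Declare some points of $N_j$ *active*, by a rule that depends only on $N_j$ and keeps active points more than $a$ apart. Give them independent marks $\sigma_v$, equal to $1$ and $-1$ with probability $\pi/2$ each and to 0 otherwise. Using right derivatives, define

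$$
A(t)=1+\sum_{v\text{ active}}\sigma_v\Psi(t-v),\qquad \xi(t)=1-A'(t)/A(t). \tag{5.3}
$$

Then $2/3\le\xi\le4/3$, and $\xi$ is continuous except at active points, where it jumps by $-\sigma_v/4$.

This process has the form (3.1). For $e=\pm1$, let $u_e(t)=\xi(t)$ when $x_j(t)=e$, and interpolate linearly between the one-sided limits on the remaining intervals. Then $u=(u_{-1},u_1)$ is continuous, and $\xi=f(\mathbf x,u)$ with $f(\mathbf x,u)=u_{x_j}$. If the rule commutes with shifts, $(\mathbf x,u)$ is stationary.

**LEMMA 5.3.** *For $0<z<a$, let*

$$
R(z,t)=\frac{\Psi(z)}{1-\Psi(z)^2}\{\Psi(z)-\Psi(z+t)+\Psi'(z+t)\}.
$$

*In model (5.3), the density of $T$ given the covariate paths is $e^{-t}\{1+\pi R(z,t)\}$ if there is an active point $-z\in(-a,0)$, and $e^{-t}$ otherwise. Moreover, $|R(z,t)|\le a$ for all $t$, and $|R(z,t)|\le a^2$ for $t>a$.*

PROOF. We have $\exp(-\int_0^t\xi)=e^{-t}A(t)/A(0)$. If there is no active point in $(-a,0)$, then $A(0)=1$, and $A(t)$ has conditional mean 1.

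Otherwise, let $\sigma$ be the mark of the active point $-z$. The other marks average out, and

$$
E\,\frac{1+\sigma\Psi(z+t)}{1+\sigma\Psi(z)}=1-\frac{\pi\Psi(z)}{1-\Psi(z)^2}\{\Psi(z+t)-\Psi(z)\}.
$$

Multiply by $e^{-t}$ and differentiate to obtain the density. The bounds on $R$ follow from those on $\Psi$ and $\Psi'$. □

PROOF OF THEOREM 3.4. For part (i), put $m=1$ in what follows. Let $\pi=50\theta$ and $a=K_1\theta^{1/m}/L$, where the large constant $K_1$ depends only on $m$. In this proof the implied constants also depend only on $m$. For small $c$ we have $\pi\le1$ and $a\le1/6$.

In the $j$th model, use (5.3) and call a point of $N_j$ active if no other point of $N_j$ lies within distance $3a$. Under $P_j$, the points other than 0 form a Poisson process. Thus

$$
S=\{j\},\qquad \theta_j=\pi e^{-6a}/16\ge\theta .
$$

Conditions A–C hold with $B=11$. For $k\ne j$, the process $\xi$ has its stationary law under $P_k$.

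*Condition D.* Under $P_j$, only the point 0 can contribute to (5.3) on $[-a,a]$. Hence $E_j|\xi(r)-\bar\xi(r)|=O(\pi|r|/a)$ for $|r|\le a$. The same bound holds for $|r|>a$, because $\xi(r)$ and $\bar\xi(r)$ each differ from 1 with probability at most $\pi$.

Under $P_k$, $k\ne j$, the expected total variation of $\xi$ per unit time is $O(\pi)$, so the bound holds there too. Therefore $w(b)=O(\pi b/a)$. When $m=1$ and $K_1$ is large, this is at most $Lb$.

*Condition E.* By Lemma 5.3, $|\psi_k(t,r)-e^{-t}|\le\pi a$ for all $k$, $t$ and $r$. For $t+|r|\le a$, the same lemma gives

$$
\psi_k(t,r)-e^{-t}=\pi e^{-6a-t}\times
\begin{cases}
R(r-t,t)\,I(r>t), & k=j,\\
\int_0^aR(z,t)\,dz, & k\ne j.
\end{cases}
$$

Split the integral at $z=a-t$. On each of the three parts of the region, the right side then has the form $\pi a\,\chi(t/a,r/a)$, where the derivatives of $\chi$ up to order $m+1$ are bounded uniformly in $a$. Its Taylor polynomial of degree $m$ at the origin has error

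$$
O\{\pi a^{-m}(t+|r|)^{m+1}\}.
$$

This bound remains true for $t+|r|>a$, since there it bounds both $\psi_k-e^{-t}$ and the polynomial. The Taylor remainder of $e^{-t}$ is at most $t^{m+1}/2$. Since $\pi a^{-m}=50L^m/K_1^m$, Condition E holds for large $K_1$.

*Divergence.* Compare the $j$th model with the model $\xi\equiv1$, allowing the entire covariate paths to be observed. By Lemma 5.3, the likelihood ratio is 1 unless $N_j$ meets $(-a,0)$, an event of probability at most $a$. On that event it differs from 1 by at most $\pi a$ if $Z\le a$, and by at most $\pi a^2$ otherwise. The chi-squared divergence, and hence the Kullback–Leibler divergence, is at most

$$
a\,(a\cdot\pi^2a^2+\pi^2a^4)\le2\pi^2a^4=O(\theta^{2+4/m}L^{-4}).
$$

Fano's inequality completes the proof. □

PROOF OF THEOREM 3.5. Take $d=1$, $a=1/6$ and $\pi=1$. In (i)–(iii) we construct the second model and show that its data have the law they would have if $T$ were independent of $\mathbf x$. The first model then has $f\equiv1$, with $h_0$ equal to the marginal hazard of $T$. This hazard is a weighted average of $\xi$, so it lies in $[2/3,4/3]$.

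(i) Use (5.3), calling $v$ active if $N_1$ has no point in $[v-a,v)$. By Lemma 5.3, the conditional law of $T$ depends only on the jumps before time 0. These are independent of $\{\mathbf x(t):t\ge0\}$.

(ii) Reverse time in the construction. Call $v$ active if $N_1$ has no point in $(v,v+a]$, and put

$$
A(t)=1+\sum_{v\text{ active}}\sigma_v\Psi(v-t),\qquad \xi=1+A'/A .
$$

As before, this is a stationary model of the form (3.1) with continuous $u$. Given $W$, the survival function of $T$ is $e^{-t}A(0)/A(t)$, and its density is $\xi(t)$ times this.

Both $A(t)$ and $\xi(t)$ depend only on the jumps after $t$ and their marks. The terms of $A(0)$ with $v\le t$ vanish on averaging over their own marks. What remains is independent of $\{\mathbf x(y):y\le t\}$. Thus the conditional expectations, given this history, of the survival function and the density at $t$ are nonrandom. These expectations determine the law of the data.

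(iii) Use the rule in (i), but let only positive $v$ be active. By Lemma 5.3, $T$ is standard exponential given the covariate path.

(iv) Let $u$ be a time-constant fair random sign, independent of $x_1$. Let the hazards of $T$ and $C$ be $1+ux_1(t)/2$ and $1-ux_1(t)/2$. Their sum is 2. After averaging over $u$, failure and censoring each have subdensity $e^{-2t}$ given the covariate path. The same is true when $f\equiv1$ and $C$ is an independent standard exponential variable. □

PROOF OF THEOREM 4.1. (i) Condition A holds because coordinates move one at a time. The set $N_j$ can be embedded in a Poisson process of rate $B$, and (3.2) gives

$$
2\nu_jE_j|N_j\cap[-1,1]|^2\le E|N_j\cap[-2,2]|^3=O(1).
$$

So Condition C holds with a larger constant. By Theorem 3.3, it suffices to verify Condition E with $L^m=O(s^{m+1})$.

Let $\mathcal G$ be the generator of the chain, with transition rates $q(z,z')$. Put $\mathcal J\varphi(z)=\sum q(z,z')\varphi(z')$, where the sum runs over the moves of coordinate $j$. If $\varphi$ depends on $k$ coordinates, then $\mathcal G\varphi$ depends on at most $Bk$ coordinates and $\mathcal J\varphi$ on at most $k+B$. Moreover,

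$$
\|\mathcal G\varphi\|_\infty\le2Bk\|\varphi\|_\infty,\qquad \|\mathcal J\varphi\|_\infty\le B\|\varphi\|_\infty .
$$

Take distinct nonzero $r_1,\dots,r_k\in[r-t,r]$, with $k\le m+1$, and arrange them together with 0 in increasing order. The consecutive gaps $\Delta_1,\dots,\Delta_k$ are at most $\rho=t+|r|$. By stationarity and the Markov property, $\nu_jE_j\prod_i\xi(r_i)$ is the stationary mean of

$$
F_0\,e^{\Delta_1\mathcal G}F_1\cdots e^{\Delta_k\mathcal G}F_k\mathbf 1,
$$

where the $F_i$ in the position of 0 is $\mathcal J$, and the others are multiplication by $f$.

Expand this product from the right. At each stage we have a polynomial in the gaps. The coefficient of a monomial of degree $i$ depends on $O(s)$ coordinates and has norm $O(s^i)$. When the next $e^{\Delta\mathcal G}$ acts on that coefficient, expand it to order $m-i$. Since the semigroup is a contraction, the resulting error is $O\{(s\rho)^{m+1}\}$, and the remaining operators are bounded. Hence, for each ordering, $E_j\prod_i\xi(r_i)$ is within $O\{(s\rho)^{m+1}\}$ of a polynomial of degree at most $m$ with coefficients $O(s^m)$.

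Now expand the exponential in (3.5):

$$
\psi_j(t,r)=\sum_{k=0}^m(-1)^k\int_{0<y_1<\dots<y_k<t}E_j\Big\{\xi(r)\prod_{i=1}^k\xi(r-t+y_i)\Big\}\prod_{i=1}^kh_0(y_i)\,dy+O(t^{m+1}).
$$

When $0<r<t$, split each integral according to the position of $t-r$ among the $y_i$. Insert the polynomials just obtained, and the Taylor polynomials of $h_0$ and $G$. On each of the three parts of the region, the limits of integration are linear in $(t,r)$. So $g\psi_j$ is within $O\{(s\rho)^{m+1}\}$ of a polynomial of bounded degree with coefficients $O(s^m)$. Dropping the terms of degree above $m$ costs $O(s^m\rho^{m+1})$. This proves Condition E.

(ii) Let $k=s-2$, $S_0=\{1,\dots,k\}$ and $\beta=(\theta/2)^{1/2}\le1/2$. For $j>k$, let the time-constant hidden coordinate $u$ be a table of independent fair signs, indexed by the values of $(\mathbf x_{S_0},x_j)$ and independent of the covariates. Put

$$
f=1+\beta\,u(\mathbf x_{S_0},x_j).
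$$

This model belongs to Example 3. It has $S=S_0\cup\{j\}$, and every significant variable has mean squared effect $2\beta^2=\theta$. As the common reference law, use the same model with $x_j$ omitted.

Given the covariate paths, the survival function is $e^{-t}\prod_z\cosh\{\beta\Lambda_z(t)\}$, where $\Lambda_z(t)$ is the time that $(\mathbf x_{S_0},x_j)$ spends in state $z$ during $[0,t]$. The hazard is therefore

$$
1-\beta\tanh\{\beta U_j(t)\}\ge1/2,
$$

where $U_j(t)$ is the time spent so far in the current state. Let $U_0(t)$ be the corresponding time for $\mathbf x_{S_0}$ alone. Using $h\log(h/h')-h+h'\le(h-h')^2/h'$, the Kullback–Leibler divergence is at most $2\beta^4\sup_{t\le1}E\{U_0(t)-U_j(t)\}^2$.

Now

$$
U_0(t)-U_j(t)=\int_0^tI\{\mathbf x_{S_0}(t-r)=\mathbf x_{S_0}(t),\ x_j(t-r)\ne x_j(t)\}\,dr .
$$

A coordinate takes the same value at two times $r\le1$ apart with probability $e^{-r}\cosh r\le e^{-r/2}$, and different values with probability at most $r$. Hence

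$$
E\{U_0(t)-U_j(t)\}^2\le2\iint_{0<r<r'}r\,e^{-kr'/2}\,dr\,dr'=16/k^3 .
$$

The divergence is thus at most $8\theta^2/k^3$. We have $k\ge s/3$, and there are at least $d/2\ge16$ choices of $j$. Fano's inequality completes the proof. □
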